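# ACCELERATED CONVEX RECOVERY OF A CORRUPTED LOW-RANK MATRIX IN ALMOST LINEAR TIME PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the worst-case cost of splitting an $m\times n$ matrix, $m\le n$, into low-rank and sparse parts by convex optimization. Lin, Ganesh, Wright, Wu, Chen and Ma proved an $O(k^{-2})$ error bound for the penalized problem, at the price of $k$ singular value decompositions. We give a randomized algorithm that attains this rate, with the initial distance measured in the nuclear norm, using a single decomposition. With fast matrix multiplication, the remaining work is $mnk\cdot m^{o(1)}\log^2(2k)$, almost the cost of reading the data $k$ times. With ordinary multiplication, the new bound is never worse than the earlier one, up to subpolynomial factors, and saves a factor of up to $\sqrt m$. No incoherence, rank, spectral gap or growth condition is assumed. The algorithm nests accelerated gradient methods inside one another so that most moves have small rank, and updates the gradient of a smooth reformulation through a rational approximation.

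**Key words.** Robust PCA, Nuclear norm minimization, Accelerated gradient methods, Low-rank updates, Randomized algorithms.

**AMS subject classifications.** 15A60, 65Y20, 68W20, 90C25

## 1. Introduction.

Principal Component Analysis fits a low-dimensional subspace to the columns of a data matrix $D\in\mathbb R^{m\times n}$. A few grossly wrong entries can ruin this fit. Robust PCA therefore writes $D$ as a low-rank matrix $A$ plus a sparse matrix $E$, found by solving

$$\min_{A,E}\ \|A\|_*+\lambda|E|_1\quad\text{subject to}\quad D=A+E.\tag{1.1}$$

Here $\|\cdot\|_*$ is the nuclear norm and $|\cdot|_1$ is the entrywise $\ell^1$ norm. For incoherent $A$ and randomly supported $E$, this program recovers both parts exactly [8]. In computation it is often replaced by the penalized problem

$$\min_{X=(A,E)}\ F(X)\doteq\mu\|A\|_*+\mu\lambda|E|_1+\tfrac12\|D-A-E\|_F^2,\tag{1.2}$$

with $\mu>0$ small. We assume $m\le n$ throughout.

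Lin et al. [18] solved (1.2) by the accelerated proximal gradient method [6] with continuation. Their Theorem 2.1 states that, once the $k_0$ continuation steps are over,

$$F(X_k)-F(X^*)\le\frac{4\|X_{k_0}-X^*\|_F^2}{(k-k_0+1)^2}\tag{1.3}$$

for any solution $X^*=(A^*,E^*)$. Every iteration needs a singular value decomposition (SVD), while the rest of the iteration takes only $O(mn)$ operations. They identified this bottleneck, and explained that a partial SVD is hard to use because the ranks of the iterates are hard to predict.

Later first-order methods for arbitrary data fall into two groups. Smoothing and splitting methods [3, 15] keep accelerated rates, but also keep one SVD per iteration. Conditional gradient methods [14, 16, 20, 24] need only leading singular vectors, but their general rate on (1.2) is $O(k^{-1})$. Faster rates with low-rank SVDs are known under further hypotheses, such as strong convexity [1], or a spectral gap at the solution together with a warm start [13]. Interior point methods depend only logarithmically on the accuracy, but they solve linear systems with about $mn$ unknowns.

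Our goal is to obtain the accelerated rate and cheap iterations together, for every $D$. The main result, Theorem 2.5, gives in particular a pair $\hat X$ with

$$\mathbb E\,F(\hat X)-F(X^*)\le\frac{2\,(\|A^*\|_*+m\mu/2)^2}{k^2}.\tag{1.4}$$

It uses one SVD and $mnk\cdot m^{o(1)}\log^2(2k)$ other operations, provided matrices are multiplied with an exponent $\omega\le5/2$, which is possible by [11]. For square matrices and small $\mu$, the cost per iteration thus falls from $n^\omega$ to $n^{2+o(1)}$, amortized and up to logarithms. With ordinary multiplication it falls from $n^3$ to $n^{5/2+o(1)}$.

Several ingredients come from earlier work. Smoothing both norms in (1.1) appears in [15]. Our accelerated loop is a non-Euclidean scheme of Nesterov's type [21], driven by approximate subgradients as in [19]. Gaussian sketches of matrix mirror maps are used in [2, 4, 9]. Nesting accelerated loops across ranks resembles recursive preconditioning for linear systems [12], and amortizing low-rank updates against fast multiplication is familiar from linear programming [10]. Rational approximation of $|x|$ goes back to [22], and rational methods for updating matrix functions are studied in [7]. The new step is Proposition 2.3, which turns a gradient-like step into a much longer step of the same kind while controlling the rank of every move.

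Section 2 develops the algorithm and proves the main theorem. Section 3 compares the bounds, and Section 4 discusses extensions and limitations. The supporting proofs are in Appendix A.

## 2. The Nested Acceleration Approach.

We count exact real arithmetic operations. Comparisons, scalar elementary functions and Gaussian samples have unit cost. Fix $\omega\in(2,3]$ such that $b\times b$ matrices can be multiplied, and hence inverted, in $O(b^\omega)$ operations. Ordinary multiplication has $\omega=3$, and $\omega=2.376$ is admissible [11]. Put

$$\kappa\doteq\max\{0,\omega-5/2\},\qquad c(b)\doteq mn\min\{b,m\}^{\omega-2}.$$

For $b\le m$, a matrix product whose three dimensions are at most $m$, $n$ and $b$, in any order, costs $O(c(b))$ by cutting the factors into $b\times b$ blocks. The symbol $m^{o(1)}$ denotes a factor bounded by $\exp(O(\sqrt{\log m}\,\log\log m))$ for large $m$, uniformly in $n$, the data and the accuracy.

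### 2.1. General Formulation.

Let $g$ be a convex function on $\mathbb R^{m\times n}$ whose gradient is $L$-Lipschitz in the Frobenius norm, so that

$$g(Z+H)\le g(Z)+\langle\nabla g(Z),H\rangle+\tfrac L2\|H\|_F^2.\tag{2.1}$$

Let $s$ be the least odd integer with $s\ge\max\{3,\log_2m\}$, and let $q=2s$. We measure gradients in the Schatten norm $\|\cdot\|_q$, the $\ell^q$ norm of the singular values. Define

$$\Psi(\Theta)\doteq\tfrac12\|\Theta\|_q^2,\qquad J(\Theta)\doteq\nabla\Psi(\Theta)=\|\Theta\|_q^{2-q}(\Theta\Theta^T)^{s-1}\Theta,$$

with $J(0)=0$. Then $\langle J(\Theta),\Theta\rangle=\|\Theta\|_q^2$. Hölder's inequality gives $|\langle J(\Theta),G\rangle|\le\|\Theta\|_q\|G\|_q$, and hence $\|J(\Theta)\|_F\le\|\Theta\|_q$.

The uniform smoothness inequality of [5] gives

$$\|\Theta+G\|_q^2+\|\Theta-G\|_q^2\le2\|\Theta\|_q^2+2(q-1)\|G\|_q^2 .$$

Thus $t\mapsto\Psi(\Theta+tG)-(q-1)t^2\Psi(G)$ is concave, and

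$$\Psi(\Theta+G)\le\Psi(\Theta)+\langle J(\Theta),G\rangle+(q-1)\Psi(G).\tag{2.2}$$

The next definition isolates the property of a gradient step that acceleration needs.

**DEFINITION 2.1.** *A $\gamma$-step is a randomized procedure which, given any $Y$, returns a point $Z$ and the slope $G$ of an affine function $\ell\le g$, such that*

$$\mathbb E\,[\,g(Z)-\ell(Y)+\gamma\Psi(G)\,]\le0.\tag{2.3}$$

One sufficiently long step minimizes $g$. Indeed, for any $W$,

$$\ell(Y)\le g(W)+\|G\|_q\|Y-W\|_*\le g(W)+\gamma\Psi(G)+\frac{\|Y-W\|_*^2}{2\gamma},$$

and therefore

$$\mathbb E\,g(Z)\le g(W)+\frac{\|Y-W\|_*^2}{2\gamma}.\tag{2.4}$$

To keep moves of low rank, we replace $J$ by a random approximation $\mathrm{Sk}_b$, for an integer $b\ge12$. If $\Theta=0$ or $b\ge m$, let $\mathrm{Sk}_b(\Theta)=J(\Theta)$. Otherwise draw independent standard Gaussian $n\times b$ matrices $\Omega,\Omega'$, write $H=(\Theta^T\Theta)^{(s-1)/2}$, and set

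$$\mathrm{Sk}_b(\Theta)\doteq\Big(\tfrac1b\|\Theta H\Omega'\|_F^2\Big)^{1/s-1}\cdot\tfrac1b(\Theta H\Omega)(H\Omega)^T.\tag{2.5}$$

The matrix $H$ is applied by repeated multiplication and is never formed. In either case the cost is $O(q\,c(b))$. Every call uses fresh randomness.

**LEMMA 2.2.** *We have $\mathrm{Sk}_b(\Theta)=(1+\eta)J(\Theta)+\Xi$, where the random scalar $\eta$ and matrix $\Xi$ satisfy*

$$\mathbb E\,\eta\ge0,\qquad\mathbb E\,\eta^2\le\frac{12}b,\qquad\mathbb E\,\Xi=0,\qquad\mathbb E\|\Xi\|_F^2\le\frac{24}b\Psi(\Theta).$$

*Moreover, $\mathbb E\|\mathrm{Sk}_b(\Theta)\|_F^2\le6\Psi(\Theta)$.*

*Proof.* See Appendix A.1. ∎

This yields a short step of rank at most 12:

$$G=\nabla g(Y),\qquad Z=Y-\tfrac1{3L}\,\mathrm{Sk}_{12}(G).\tag{2.6}$$

Take $\ell$ to be the tangent plane at $Y$. By (2.1) and Lemma 2.2,

$$\mathbb E\,g(Z)\le g(Y)-\tfrac2{3L}\Psi(G)+\tfrac1{3L}\Psi(G),$$

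so (2.6) is a $\frac1{3L}$-step. Algorithm 1 builds longer steps from shorter ones.

---

**Algorithm 1 (Lengthening a Step)**

**Input:** a $\gamma$-step STEP, an integer $K\ge1$, a point $Y$.

1. $\alpha\leftarrow\gamma/(2q)$; $\ b\leftarrow\lceil24K(1+L\gamma)\rceil$; $\ Z_0\leftarrow Y$; $\ \Theta_0\leftarrow0$.
2. For $t=1,\dots,K$:
   - $U_t\leftarrow\mathrm{Sk}_b(\Theta_{t-1})$; $\ \theta_t\leftarrow1-t/(2K)$.
   - $Y_t\leftarrow Z_{t-1}+\frac2{t+1}(Y-Z_{t-1}-\theta_tU_t)$.
   - $(Z_t,G_t)\leftarrow\mathrm{STEP}(Y_t)$.
   - $\Theta_t\leftarrow\Theta_{t-1}+\alpha t\,G_t$.

**Output:** $Z\leftarrow Z_K$, $\ G\leftarrow2\Theta_K/(\alpha K(K+1))$.

---

**PROPOSITION 2.3.** *Let STEP be a $\gamma$-step obtained from (2.6) by zero or more applications of Algorithm 1. Then Algorithm 1, applied to STEP, is a $\gamma K^2/(8q)$-step.*

*Proof.* See Appendix A.2. ∎

When this construction is nested, a step of length $\gamma$ makes about $\sqrt{L\gamma}$ calls to (2.6) and has displacement of rank about $L\gamma$. Moves of rank $b$ therefore occur about once per $\sqrt b$ short steps. If such a move costs $c(b)$ and $\omega\le5/2$, its amortized cost is about $mn$.

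### 2.2. Robust PCA by Nested Acceleration.

We need a smooth form of (1.2) whose gradient is cheap to update after a low-rank move. For a pair $X=(A,E)$, let

$$M(X)\doteq\tfrac12(D+A-E)$$

be the midpoint of $A$ and $D-E$. Define $f=f_1+f_2$, where

$$f_1(Z)\doteq\min_A\big\{\mu\|A\|_*+\|Z-A\|_F^2\big\},\qquad f_2(Z)\doteq\min_E\big\{\mu\lambda|E|_1+\|D-Z-E\|_F^2\big\}.$$

Let $\mathcal S_\tau[x]=\operatorname{sgn}(x)\max\{|x|-\tau,0\}$, applied entrywise. If $Z=U\Sigma V^T$ is an SVD, the two minima are attained at

$$X(Z)\doteq\big(U\mathcal S_{\mu/2}[\Sigma]V^T,\ \mathcal S_{\lambda\mu/2}[D-Z]\big).$$

By the parallelogram law, $f(Z)=\min_X\{F(X)+2\|Z-M(X)\|_F^2\}$. Consequently

$$F(X(Z))\le f(Z)\quad\text{and}\quad f(M(X))\le F(X)\tag{2.7}$$

for all $Z$ and $X$. So minimizing the smooth function $f$ is exactly equivalent to (1.2).

The gradient of $f_1$ still involves an SVD. We replace it by a short sum of resolvents, in a way that preserves convexity.

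**LEMMA 2.4.** *For each $\delta\in(0,1/2]$ there is a convex function $g$, satisfying (2.1) with $L=6$, such that for all $Z$*

$$f(Z)\le g(Z)\le f(Z)+\delta\|Z\|_F^2\tag{2.8}$$

*and*

$$\nabla g(Z)=\delta Z+\sum_lw_l\operatorname{Im}\big[(ZZ^T-z_lI)^{-1}Z\big]-2\big(D-Z-\mathcal S_{\lambda\mu/2}[D-Z]\big).\tag{2.9}$$

*The sum has $O(\log^2(1/\delta))$ terms, with explicit real $w_l$ and non-real $z_l$.*

*Proof.* See Appendix A.3. ∎

---

**Algorithm 2 (Robust PCA via Nested Acceleration)**

**Input:** $D$, $\lambda$, $\mu$, a starting pair $X_0$, a number $k\ge1$, and $\delta\in(0,1/2]$.

1. Take $g$ from Lemma 2.4, with $L=6$.
2. $\nu\leftarrow\min\{k^2,m\}$; $\ K\leftarrow8q\lceil2^{\sqrt{\log_2m}}\rceil$; $\ \gamma_j\leftarrow\frac1{18}\big(K^2/(8q)\big)^j$ for $j\ge0$.
3. Let $d$ be the least index with $\gamma_d\ge\nu/2$.
4. Let $\mathrm{STEP}_0$ be (2.6). For $j<d$, let $\mathrm{STEP}_{j+1}$ be Algorithm 1 with the $\gamma_j$-step $\mathrm{STEP}_j$ and $K$ rounds.
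5. Run Algorithm 1 from $M(X_0)$, with the $\gamma_d$-step $\mathrm{STEP}_d$ and $K'=\lceil k\sqrt{8q/\nu}\rceil$ rounds. Call the resulting point $Z$.

**Output:** $\hat X\leftarrow X(Z)$.

---

The main result follows.

**THEOREM 2.5.** *Let $D\in\mathbb R^{m\times n}$ and $\lambda,\mu>0$ be arbitrary. For every pair $X$, the output of Algorithm 2 satisfies*

$$\mathbb E\,F(\hat X)-F(X)\le\frac{\|M(X_0)-M(X)\|_*^2}{k^2}+\delta\|M(X)\|_F^2.\tag{2.10}$$

*The algorithm uses one SVD and at most*

$$mnk\cdot\min\{k^2,m\}^{\kappa}\cdot m^{o(1)}\log^2(1/\delta)\tag{2.11}$$

*other operations, plus $O(c(m)\log^2(1/\delta))$ for initialization if $M(X_0)\ne0$. In particular, $X_0=(0,D)$ and $\delta=1/(2k^2)$ give (1.4) for every solution $X^*$ of (1.2).*

*Proof.* By Proposition 2.3 and induction, $\mathrm{STEP}_j$ is a $\gamma_j$-step. Line 5 is therefore a $\gamma$-step with $\gamma=\gamma_dK'^2/(8q)\ge k^2/2$. Applying (2.7), (2.8), and (2.4) with $W=M(X)$, we get

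$$\mathbb E\,F(\hat X)\le\mathbb E\,g(Z)\le g(M(X))+\frac{\|M(X_0)-M(X)\|_*^2}{k^2}.$$

Since $g(M(X))\le F(X)+\delta\|M(X)\|_F^2$, this proves (2.10).

At a solution, $D-A^*-E^*\in\mu\,\partial\|A^*\|_*$, so this residual has spectral norm at most $\mu$. Hence $M(X^*)=A^*+\frac12(D-A^*-E^*)$ has nuclear norm at most $\|A^*\|_*+m\mu/2$. As $M(0,D)=0$, (1.4) follows. The operation count is proved in Section 2.3. ∎

For $X=X^*$ the error is nonnegative, so it is at most twice the stated bound with probability at least $1/2$. Keeping the best of several independent runs makes the failure probability exponentially small. The theorem also gives a bound for the constrained problem.

**COROLLARY 2.6.** *Suppose (1.1) has a solution with $\|A\|_*\le R$, where $R>0$ is given, and let $\epsilon\in(0,1]$. A feasible pair whose expected objective is within $\epsilon R$ of the optimum can be computed with one SVD and $nm^{3/2+\kappa+o(1)}\epsilon^{-1}\log^2(2/\epsilon)$ other operations.*

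*Proof.* Run Algorithm 2 from $(0,D)$ with $\mu=\epsilon R/m$, $k=2\sqrt m/\epsilon$ and $\delta=1/(2k^2)$. Return $(D-\hat E,\hat E)$. Let $X=(A,E)$ be the given solution and $v$ its value. Then $M(X)=A$ and $F(X)=\mu v$, so $\mathbb E\,F(\hat X)\le\mu v+2R^2/k^2$.

Every $m\times n$ matrix $B$ satisfies $\mu\|B\|_*\le\frac12\|B\|_F^2+\frac12m\mu^2$. Taking $B=D-\hat A-\hat E$ gives

$$\mathbb E\big[\|D-\hat E\|_*+\lambda|\hat E|_1\big]\le v+\frac{2R^2}{\mu k^2}+\frac{m\mu}2=v+\epsilon R.$$

The cost follows from (2.11). ∎

### 2.3. Implementation Issues.

This subsection completes the proof of Theorem 2.5. Write $\Lambda=q+\log^2(1/\delta)$.

*Storing Displacements.* A matrix of *width* $b$ is stored as $PQ^T$, with $b$ columns in each factor, if $b<m$. It is stored explicitly if $b\ge m$. Widths add under linear combinations, and combining a bounded number of matrices of total width $b$ costs $O(c(b))$. The sketch $\mathrm{Sk}_b$ has width $b$. Each step returns its displacement $Z-Y$ in this format. Slopes and the matrices $\Theta_t$ are stored explicitly.

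*Maintaining the Gradient.* All levels of the recursion share one current point $Z$. It equals a step's input when that step is called, and its output when it returns. Along with $Z$ we store $R_l=(ZZ^T-z_lI)^{-1}$ and $R_lZ$ for each $l$. Then (2.9) can be evaluated in $O(\Lambda mn)$ operations.

Suppose the point moves to $Z'=Z+PQ^T$, with width $b<m$. Then $Z'Z'^T-ZZ^T=BC^T$, where $B=[P,\ ZQ]$ and $C=[Z'Q,\ P]$. The Woodbury identity gives

$$R_l'-R_l=-R_lB\,(I+C^TR_lB)^{-1}C^TR_l,$$
$$R_l'Z'=R_lZ+(R_lP)Q^T+(R_l'-R_l)Z'.$$

Both resolvents exist because $z_l$ is not real. Hence $\det(I+C^TR_lB)=\det R_l/\det R_l'\ne0$. Using the factored form of $R_l'-R_l$, these formulas cost $O(c(b))$ for each $l$. If $b\ge m$, we recompute from scratch within the same bound. So a move of width $b$ costs $O(\Lambda c(b))$.

For each $l$, initialization costs $O(mn)$ at $Z=0$ and $O(c(m))$ elsewhere.

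*Bounding the Widths.* Let $r_j$ be the width of the displacement of $\mathrm{STEP}_j$, so that $r_0=12$. Since $6\gamma_j\le K^{2j}/3$, the sketches in the loop of $\mathrm{STEP}_{j+1}$ have width $b_j\le32K^{2j+1}$. In that loop,

$$Z_t-Y=(Z_t-Y_t)+\frac{t-1}{t+1}(Z_{t-1}-Y)-\frac{2\theta_t}{t+1}U_t.$$

Thus $Z_t-Y$ and the move $Y_t-Z_{t-1}$ both have width at most $t(r_j+b_j)$. By induction $r_j\le64K^{2j}$, and the same bound holds for all moves and sketches of $\mathrm{STEP}_j$.

*Counting Operations.* Since $K^2/(8q)\ge K\ge48\cdot2^{\sqrt{\log_2m}}$, we have $1\le d\le1+\sqrt{\log_2m}$. Therefore $K$ and $(8q)^d$ are $m^{o(1)}$. By minimality of $d$,

$$K^{2d}=18\gamma_d(8q)^d\le9\nu K^2(8q)^d=\nu\,m^{o(1)}.$$

One call to $\mathrm{STEP}_d$ contains $K^{d-j}$ calls to $\mathrm{STEP}_j$. Each spends $O(K\Lambda mn\,K^{2j(\omega-2)})$ operations outside its own recursive calls. The total is

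$$O\Big(\Lambda mn\,K^{d+1}\sum_{j=0}^dK^{2j(\omega-5/2)}\Big)\le\Lambda mn\,\nu^{1/2+\kappa}m^{o(1)}.\tag{2.12}$$

Now consider a round of the outermost loop. If $\nu=m$, its move and sketch cost $O(\Lambda c(m))$. Otherwise $\nu=k^2$ and $K'\le K$, so their widths are at most $64K^{2d+2}=\nu\,m^{o(1)}$. Since $\omega-2\le1/2+\kappa$, the whole round obeys the bound (2.12) in both cases. There are $K'\le m^{o(1)}k/\sqrt\nu$ rounds, which proves (2.11). ∎

*The Final SVD.* The only SVD is the one in $X(Z)$. In comparisons we charge $nr^{\omega-1}\le c(r)$ for the SVD of a matrix of width $r\le m$, since two thin QR factorizations reduce it to order $r$. From the start $(0,D)$, the final point has width at most $\min\{m,\nu\,m^{o(1)}\}$. In that case the charge is absorbed by (2.11).

## 3. Comparisons.

In this section we suppress logarithms and factors $m^{o(1)}$. We also omit the last term of (2.10), which can be made negligible at polylogarithmic cost.

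*Comparison on a Given Instance.* Start both methods from the same pair $X_0$, which may be the end of the continuation phase in (1.3). Let $H=M(X_0)-M(X^*)$, and suppose $H\ne0$. Then

$$\|H\|_F^2\le\tfrac12\|X_0-X^*\|_F^2,\qquad r\doteq\frac{\|H\|_*^2}{\|H\|_F^2}\le\operatorname{rank}H\le m.$$

So Algorithm 2 with parameter $\sqrt r\,k$ matches the bound (1.3) for $k$ iterations. The ratio of its cost to the cost of those $k$ SVDs is at most

$$\sqrt{r/m}\quad\text{if }\omega\ge5/2,\qquad\qquad\sqrt r\,/\,m^{\omega-2}\quad\text{if }\omega<5/2.$$

With ordinary or Strassen multiplication, the new bound is therefore at least as good on every instance, and it is polynomially better whenever $r\le m^{1-\Omega(1)}$. From the start $(0,D)$, the matrix $-H$ differs from $A^*$ by at most $m\mu/2$ in nuclear norm. Hence $r=O(\operatorname{rank}A^*)$ whenever $m\mu\le\|A^*\|_*$.

When $\omega<5/2$ and $r>m^{2\omega-4}$, the bound (1.3) can remain the better one. Running both methods side by side retains both guarantees at twice the cost.

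*Worst-Case Comparison.* Table 3.1 lists operation bounds for $m=n$, when the low-rank part of a solution has nuclear norm at most $R$. For (1.2) we take $\mu\le R/n$. For (1.1) we take the customary $\lambda=n^{-1/2}$, although Corollary 2.6 holds for every $\lambda$. The first two rows apply the cited rates after eliminating $E$, with smoothing parameter $\epsilon R/n$ in the case of (1.1). Each leading singular vector is charged only $n^2$ operations.

| Method | Error $\epsilon R^2$ in (1.2) | Error $\epsilon R$ in (1.1) |
|---|---|---|
| Accelerated methods with full SVDs [3, 6, 15, 18] | $n^\omega/\sqrt\epsilon$ | $n^{\omega+1/2}/\epsilon$ |
| Conditional gradient [16, 24] | $n^2/\epsilon$ | $n^3/\epsilon^2$ |
| Algorithm 2, $\omega=3$ | $\min\{n^2/\epsilon,\ n^{5/2}/\sqrt\epsilon\}$ | $n^3/\epsilon$ |
| Algorithm 2, $\omega\le5/2$ | $n^2/\sqrt\epsilon$ | $n^{5/2}/\epsilon$ |

TABLE 3.1. *Worst-case operation bounds for arbitrary data.*

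## 4. Discussions.

We have shown that the $O(k^{-2})$ rate for (1.2) does not require an SVD, or even the time of a full matrix product, per iteration. The proof uses only that $f_2$ is convex, with a 2-Lipschitz gradient computable in $O(mn)$ operations. Hence (2.10) and (2.11) remain true when $\lambda|E|_1$ is replaced by any closed proper convex function with a linear-time proximal map. The indicator of the matrices that vanish on a set of observed entries is one example. It gives nuclear norm regularized matrix completion.

The result is an asymptotic bound in exact arithmetic. The factor $m^{o(1)}$ is large at practical sizes, we have not analyzed rounding errors in the resolvent updates, and we report no experiments. It remains open whether $m^{o(1)}$ can be made polylogarithmic for every $\omega$, whether randomness can be avoided, and whether the term $m\mu/2$ can be removed from (1.4). The last question matters when $\mu$ is chosen large to absorb dense noise.

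## Appendix A. Proofs and Details for Nested Acceleration.

Section A.1 treats the sketch, Section A.2 the lengthening of a step, and Section A.3 the rational approximation.

### A.1. Moments of the Sketch.

Here we prove Lemma 2.2.

*Proof.* If $\mathrm{Sk}_b(\Theta)=J(\Theta)$, take $\eta=0$ and $\Xi=0$. Otherwise let $\sigma_i$ be the singular values of $\Theta$, and put

$$N=\sum_i\sigma_i^{2s},\qquad x=\frac{\|\Theta H\Omega'\|_F^2}{bN},\qquad1+\eta=x^{1/s-1}.$$

By rotation invariance, $x$ is a convex combination of variables distributed as $\chi_b^2/b$. Hence $\mathbb E\,x=1$. Convexity and $b\ge12$ give

$$\mathbb E\,x^{-2}\le\frac{b^2}{(b-2)(b-4)}\le1+\frac{12}b.$$

Jensen's inequality now yields

$$\mathbb E(1+\eta)\ge1,\qquad\mathbb E(1+\eta)^2\le(\mathbb E\,x^{-2})^{1-1/s}\le1+\frac{12}b\le2.$$

These imply both claims about $\eta$.

Since $J(\Theta)=N^{1/s-1}\Theta H^2$, the mean of (2.5) given $\Omega'$ is $(1+\eta)J(\Theta)$. Let $\Xi$ be the deviation from this mean, so that $\mathbb E[\Xi\mid\Omega']=0$.

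For a standard Gaussian vector $\xi$ and positive semidefinite $B_1,B_2$,

$$\mathbb E[(\xi^TB_1\xi)(\xi^TB_2\xi)]=\operatorname{tr}B_1\operatorname{tr}B_2+2\operatorname{tr}(B_1B_2)\le3\operatorname{tr}B_1\operatorname{tr}B_2.$$

Also, Hölder's inequality gives $\operatorname{tr}H^2=\sum_i\sigma_i^{2s-2}\le m^{1/s}N^{1-1/s}\le2N^{1-1/s}$. Therefore

$$\mathbb E\|(\Theta H\xi)(H\xi)^T\|_F^2\le6N^{2-1/s}.$$

The sketch averages $b$ independent terms of this form, so

$$\mathbb E\|\Xi\|_F^2\le\mathbb E(1+\eta)^2\,N^{2/s-2}\,\frac{6N^{2-1/s}}b\le\frac{12N^{1/s}}b=\frac{24}b\Psi(\Theta).$$

Finally,

$$\mathbb E\|\mathrm{Sk}_b(\Theta)\|_F^2=\mathbb E(1+\eta)^2\|J(\Theta)\|_F^2+\mathbb E\|\Xi\|_F^2\le4\Psi(\Theta)+2\Psi(\Theta).\qquad∎$$

### A.2. Lengthening a Step.

Here we prove Proposition 2.3.

*Proof.* A run consists of finitely many sketches, gradient evaluations and linear combinations with fixed coefficients. By Lemma 2.2 and the Lipschitz continuity of $\nabla g$, every matrix produced has a finite second moment. Every affine minorant constructed below is a fixed convex combination of tangent planes at such matrices. All expectations in this proof are therefore finite.

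Put $a_t=\alpha t$ and $S_t=\alpha t(t+1)/2$. Then

$$qa_t^2\le\gamma S_t\quad(t\ge1),\qquad a_t^2/S_{t-1}\le4\alpha\quad(t\ge2),\tag{A.1}$$

and

$$S_tY_t=S_{t-1}Z_{t-1}+a_t(Y-\theta_tU_t).\tag{A.2}$$

Let $\ell_t\le g$ be the affine function, with slope $G_t$, belonging to the $t$-th call of STEP. Define

$$\Delta_t=g(Z_t)-\ell_t(Y_t)+\gamma\Psi(G_t),$$
$$\mathcal E_t=S_t\,g(Z_t)-\sum_{i\le t}a_i\ell_i(Y)+\theta_t\Psi(\Theta_t).$$

Conditioning on everything before that call, (2.3) gives $\mathbb E\,\Delta_t\le0$. We show by induction that $\mathbb E\,\mathcal E_t\le0$.

For $t=1$ we have $Y_1=Y$, $\Theta_1=a_1G_1$ and $S_1=a_1\le\gamma$. Thus $\mathcal E_1\le S_1\Delta_1$.

Let $t\ge2$. Write $J_t=J(\Theta_{t-1})$ and $U_t=(1+\eta_t)J_t+\Xi_t$, as in Lemma 2.2. The slope $G_t$ depends on $\Xi_t$, so $\langle G_t,\Xi_t\rangle$ need not have mean zero. We avoid this term by moving $\Xi_t$ into the argument of $\ell_t$. By (A.2),

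$$S_t\ell_t(Y_t)=S_{t-1}\,\ell_t\Big(Z_{t-1}-\frac{\theta_ta_t}{S_{t-1}}\Xi_t\Big)+a_t\ell_t(Y)-\theta_ta_t(1+\eta_t)\langle G_t,J_t\rangle.\tag{A.3}$$

Using $\ell_t\le g$, then (2.1) and (A.1), the first term on the right is at most

$$S_{t-1}g(Z_{t-1})-\theta_ta_t\langle\nabla g(Z_{t-1}),\Xi_t\rangle+2L\alpha\|\Xi_t\|_F^2.\tag{A.4}$$

Next, (2.2) and $0<\theta_t\le1$ give

$$\theta_t\Psi(\Theta_t)\le\theta_t\Psi(\Theta_{t-1})+\theta_ta_t\langle G_t,J_t\rangle+(q-1)a_t^2\Psi(G_t).\tag{A.5}$$

The inequalities of Hölder and Young give

$$|\theta_ta_t\eta_t\langle G_t,J_t\rangle|\le a_t^2\Psi(G_t)+\eta_t^2\Psi(\Theta_{t-1}).\tag{A.6}$$

Substitute $g(Z_t)=\Delta_t+\ell_t(Y_t)-\gamma\Psi(G_t)$ into $\mathcal E_t$ and apply (A.3)–(A.6). The terms $\pm\theta_ta_t\langle G_t,J_t\rangle$ cancel. The coefficient of $\Psi(G_t)$ is $qa_t^2-\gamma S_t\le0$. Since $\theta_{t-1}-\theta_t=1/(2K)$, we obtain

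$$\mathcal E_t-\mathcal E_{t-1}\le S_t\Delta_t-\theta_ta_t\langle\nabla g(Z_{t-1}),\Xi_t\rangle+2L\alpha\|\Xi_t\|_F^2+\Big(\eta_t^2-\frac1{2K}\Big)\Psi(\Theta_{t-1}).$$

Both $Z_{t-1}$ and $\Theta_{t-1}$ are determined before $U_t$ is drawn. Lemma 2.2 therefore gives

$$\mathbb E[\mathcal E_t-\mathcal E_{t-1}]\le\Big(\frac{48L\alpha+12}b-\frac1{2K}\Big)\mathbb E\,\Psi(\Theta_{t-1})\le0,$$

because $48L\alpha+12\le12(1+L\gamma)$ and $b\ge24K(1+L\gamma)$.

Finally, $\ell=S_K^{-1}\sum_ta_t\ell_t$ is an affine minorant of $g$ with slope $G=\Theta_K/S_K$. Since $\theta_K=1/2$,

$$\mathcal E_K/S_K=g(Z_K)-\ell(Y)+\tfrac12S_K\Psi(G).$$

As $S_K/2\ge\gamma K^2/(8q)$, the proposition follows. ∎

### A.3. A Convex Approximation with Rational Gradient.

Here we prove Lemma 2.4. We use two published facts.

(a) [23, Theorem 5.1] Suppose $w$ is analytic in the strip $|\operatorname{Im}t|<a$, tends to zero uniformly at infinity there, and has integral of $|w|$ at most $C$ along each horizontal line in the strip. Then for every $h>0$,

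$$\Big|h\sum_{l\in\mathbb Z}w(lh)-\int_{\mathbb R}w\Big|\le\frac{2C}{e^{2\pi a/h}-1}.$$

(b) [17] If $\phi$ is even, convex and differentiable, then $Z\mapsto\sum_i\phi(\sigma_i(Z))$ is convex and differentiable. Its gradient at a thin SVD $Z=U\Sigma V^T$ is $U\phi'(\Sigma)V^T$.

*Proof.* Let $\chi(x)=x^2/2$ for $|x|\le1$, and $\chi(x)=|x|-1/2$ otherwise. With $\tau=\mu/2$,

$$f_1(Z)=2\tau^2\sum_i\chi(\sigma_i(Z)/\tau),\qquad\chi'(x)=\tfrac12\big(|x+1|-|x-1|\big).$$

*Approximating the Absolute Value.* Set $\beta=\delta/10$, $h=1/\log(5/\beta)$, $l_0=\lceil h^{-1}\log(8/\beta^2)\rceil$ and $p_l=e^{lh}$. Note that $l_0=O(\log^2(1/\delta))$. Define the even function

$$\rho(y)=\frac{2h}\pi\sum_{|l|\le l_0}\frac{p_l\,y^2}{y^2+p_l^2}.$$

Then $\rho'(y)=h\sum_{|l|\le l_0}\varphi(y/p_l)$, where $\varphi(u)=\frac4\pi u(1+u^2)^{-2}$.

Fix $y>0$ and let $w(t)=\varphi(ye^{-t})$, whose integral over $\mathbb R$ is 1. For $|\operatorname{Im}t|<\pi/4$, the number $u=ye^{-t}$ has $\operatorname{Re}u^2>0$, so $|1+u^2|\ge\max\{1,|u|^2\}$. Hence (a) applies with $a=\pi/4$ and $C=16/(3\pi)<2$. It shows that $h\sum_{l\in\mathbb Z}\varphi(y/p_l)$ is within $\beta$ of 1.

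All terms of this series are positive. Since $\varphi(u)\le2\min\{u,1/u\}$, those with $|l|>l_0$ contribute at most $2(y+1/y)/p_{l_0}$. This is at most $\beta$ when $\beta\le y\le2/\beta$. Moreover, $|u\varphi'(u)|\le3\varphi(u)$. Therefore

$$0\le\rho'\le1+\beta\ \text{ on }[0,\infty),\qquad\rho'\ge1-2\beta\ \text{ on }[\beta,2/\beta],\qquad|\rho''(y)|\le4/y\ \text{ for }y>0.\tag{A.7}$$

*Restoring Convexity.* Let $\psi(x)=\frac12(\rho(x+1)-\rho(x-1))$, an odd function. For $x\ge0$,

$$\psi(x)-\chi'(x)=\frac12\int_{|x-1|}^{x+1}(\rho'(y)-1)\,dy.$$

By (A.7), the absolute value of this difference is at most $2\beta x$ for $x\le1/2$. It is at most $5\beta/2$ for $1/2\le x\le1/\beta$, and at most 1 for $x\ge1/\beta$. In every case,

$$|\psi(x)-\chi'(x)|\le5\beta x.$$

Next, $\psi'(x)=\frac12(\rho'(x+1)-\rho'(x-1))\le1+\beta$. For $0\le x\le1/\beta$, (A.7) gives $\psi'(x)\ge-3\beta/2$. For $x\ge1/\beta$, it gives $|\psi'(x)|\le4/(x-1)\le5\beta$.

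Define the even function $\tilde\chi$ by $\tilde\chi(0)=0$ and $\tilde\chi'(x)=\psi(x)+\delta x/2$. Since $5\beta=\delta/2$, the preceding bounds yield

$$0\le\tilde\chi''\le2,\qquad\chi(x)\le\tilde\chi(x)\le\chi(x)+\delta x^2/2.$$

*Passing to Matrices.* Put $g_1(Z)=2\tau^2\sum_i\tilde\chi(\sigma_i(Z)/\tau)$ and $g=g_1+f_2$. Then (2.8) holds. By (b), both $g_1$ and $2\|\cdot\|_F^2-g_1$ are convex, so $g_1$ satisfies (2.1) with constant 4. The function $f_2$ is convex, and its gradient is the last term of (2.9), which is 2-Lipschitz. Thus $L=6$ is valid.

Finally, for real $y$ and $p>0$ we have $\frac{py^2}{y^2+p^2}=p-p^2\operatorname{Im}\frac1{y-\mathrm ip}$. It follows that

$$\psi(x)=\frac{2h}\pi\sum_{|l|\le l_0}p_l^2\operatorname{Im}\frac x{x^2-(1+\mathrm ip_l)^2}.$$

By (b), this gives (2.9) with $w_l=4\tau^2hp_l^2/\pi$ and $z_l=\tau^2(1+\mathrm ip_l)^2$. ∎

## REFERENCES

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, *Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls*, in Advances in Neural Information Processing Systems, 2017.

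[2] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016).

[3] N. S. Aybat, D. Goldfarb, and G. Iyengar, *Fast first-order methods for stable principal component pursuit*, arXiv:1105.2126, (2011).

[4] M. Baes, M. Bürgisser, and A. Nemirovski, *A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems*, SIAM J. Optim., 23 (2013), pp. 934–962.

[5] K. Ball, E. A. Carlen, and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

[6] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[7] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer, *Low-rank updates of matrix functions II: Rational Krylov methods*, SIAM J. Numer. Anal., 59 (2021), pp. 1325–1347.

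[8] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011).

[9] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, *A rank-1 sketch for matrix multiplicative weights*, arXiv:1903.02675, (2019).

[10] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

[11] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[12] M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, preprint, (2025).

[13] D. Garber, *On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems*, SIAM J. Optim., 31 (2021), pp. 727–753.

[14] D. Garber, S. Sabach, and A. Kaplan, *Improved complexities of conditional gradient-type methods with applications to robust matrix recovery problems*, arXiv:1802.05581, (2018).

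[15] D. Goldfarb, S. Ma, and K. Scheinberg, *Fast alternating linearization methods for minimizing the sum of two convex functions*, arXiv:0912.4571, (2009).

[16] Z. Harchaoui, A. Juditsky, and A. Nemirovski, *Conditional gradient algorithms for norm-regularized smooth convex optimization*, arXiv:1302.2325, (2013).

[17] A. S. Lewis, *The convex analysis of unitarily invariant matrix functions*, J. Convex Anal., 2 (1995), pp. 173–183.

[18] Z. Lin, A. Ganesh, J. Wright, L. Wu, M. Chen, and Y. Ma, *Fast convex optimization algorithms for exact recovery of a corrupted low-rank matrix*, technical report, (2009).

[19] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[20] C. Mu, Y. Zhang, J. Wright, and D. Goldfarb, *Scalable robust matrix recovery: Frank-Wolfe meets proximal methods*, arXiv:1403.7588, (2014).

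[21] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[22] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[23] L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev., 56 (2014), pp. 385–458.

[24] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher, *A conditional gradient framework for composite convex minimization with applications to semidefinite programming*, arXiv:1804.08544, (2018).
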